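# Resilient Information Aggregation Is PSPACE-Complete When a Majority Can Collude Ex Ante

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an information aggregation game, $n$ senders report a commonly observed state to a mediator, who recommends one of two actions to a receiver. Arieli, Geffner and Tennenholtz gave polynomial-time algorithms for mediators that resist coalitions of up to $k$ senders, with gains compared state by state. They asked whether their methods extend to other notions of resilience. We consider coalitions that agree on a deviation before seeing the state, and require that no such deviation benefit all members in expectation. Deciding whether an outcome is implementable is then polynomial for $k<n/2$, coNP-complete for $k=n/2$, and PSPACE-complete for $k>n/2$.

Already for $k=(n+1)/2$, it is PSPACE-hard to tell whether the receiver can always be told her best action or can barely beat a coin toss, even if senders ignore gains of at most $n^{-5}$. Running a good mediator is PSPACE-hard even when one is promised to exist. Unless P = PSPACE, neither result holds with a constant in place of $n^{-5}$. We also settle their question about coalitions that maximize the sum of their utilities: the form of the characterization and the efficient mediator carry over, but deciding implementability is coNP-complete.

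## 1 Introduction

A platform that turns expert reviews into recommendations often hears from the same experts about many items. This gives the experts room to trade favors. One of them may support a false report that costs him a little, in return for support on another item where he gains a lot. Such an agreement can benefit every participant even though each lie, taken alone, hurts one of them. We study how hard it is to protect a platform against these agreements.

We use the model of Arieli, Geffner and Tennenholtz [3]. There are $n$ senders who know the state, a receiver with two actions, and a mediator between them. An *outcome* specifies the probability of each action in each state. The main result of [3] is that, for every $k$, the outcomes that can be protected against coalitions of at most $k$ senders have a short description. Besides the receiver's incentive constraints, it consists of pairwise comparisons between states, and it can be computed in polynomial time. One can therefore find the best outcome efficiently. One can also compute the recommendations of a mediator that implements it efficiently. The authors ask whether their techniques apply to other notions of coalition resilience, and give as an example coalitions that maximize the sum of their utilities.

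The analysis in [3] is *interim*: a coalition deviates in a state if all its members gain in that state. It also covers *strong* resilience, where a gain for a single member is enough. Trading favors corresponds to the *ex ante* notion, where a coalition deviates if all its members gain in expectation over the state. This notion lies between the two tractable ones, so one might expect it to be tractable too.

We show that it is PSPACE-complete as soon as a strict majority can collude. The model is otherwise unchanged: there are two actions, one round of reports, fully informed senders and an explicit table of utilities. The hardness is robust. We construct games in which the receiver must guess a fair bit, and it is PSPACE-hard to distinguish the following two situations:

- Some mediator always tells her the bit and resists coalitions of every size.
- Every mediator that even approximately resists a bare majority lets her guess with probability at most $1/2+o(1)$.

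In all these games, the interim notion allows her to learn the bit exactly.

The source of the difficulty is as follows. If two coalitions together contain all senders, the mediator may be unable to tell which of them is lying, so any power it denies to one is granted to the other. A coalition that can trade favors may be harmless if it can only push the action up, and harmless if it can only push it down, but dangerous if it can do both. The mediator must then choose a direction for it, and this choice forces the choices for other coalitions. In the interim model, two coalitions suffice to explain why an outcome cannot be protected. Here the forced choices propagate through an exponentially large graph.

We complement the lower bounds with polynomial-space algorithms, and with a polynomial-time approximation for $k=n$ when senders ignore gains of constant size. Finally, we resolve the case of sums of utilities.

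### 1.1 Related Work

The closest work is [3], which builds on the two-sender analysis in [2] and on the resilient equilibria of Abraham, Dolev, Gonen and Halpern [1]. The use of report profiles that two different coalitions could have produced (Lemma 1 below) comes from [2, 3]. So does the idea of defining the mediator between the resulting upper and lower bounds.

The distinction between ex ante and interim improvements is classical; see Holmström and Myerson [12]. Moreno and Wooders [15] study coalitions that plan deviations from a correlated strategy ex ante. Han, Schoenebeck, Tao and Xia [9] compare ex ante and interim equilibria with bounded coalitions, and compute the collusion thresholds of a peer prediction mechanism. They study voting under the ex ante notion in [10]. These two papers analyze given mechanisms, whereas we ask whether any suitable mechanism exists.

Conitzer and Sandholm [6] prove NP-hardness for strong Nash equilibria. Liu, Farina and Ozdaglar [13] prove NP-hardness of minimizing coalitional gains over correlated strategies. We know of no earlier PSPACE lower bound for the model of [3].

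Our reduction starts from a reconfiguration problem of the kind introduced by Gopalan, Kolaitis, Maneva and Papadimitriou [8], in the version proved hard by Cardinal et al. [5]. Our gadget expresses a monotone Boolean function through linear inequalities, a theme studied by Oliveira and Pudlák [17]. The compatibility relation between our labels is the adjacency relation of signed-interval graphs [11]. The approximation algorithm uses the perceptron convergence argument [16] to cover all dangerous coalitions by few sets, in the spirit of the container method [4, 19].

## 2 Model

An information aggregation game $\Gamma$ has senders $S=\{1,\dots,n\}$ with $n\ge2$, a receiver $r$, actions $\{0,1\}$, a finite state space $\Omega$, a prior $p$ with full support, and utilities $u(i,\omega,a)$ for $i\in S\cup\{r\}$. All numbers are rational and listed explicitly. We write
$$v_i(\omega)=u(i,\omega,1)-u(i,\omega,0),\qquad \langle g,h\rangle=\sum_{\omega}p(\omega)g(\omega)h(\omega),$$
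and scale the senders' utilities so that $|v_i(\omega)|\le1$.

### 2.1 Game mechanisms

Each sender observes the state and reports an element of $\Omega$. A *mediator* is a function $f:\Omega^n\to[0,1]$, giving the probability of recommending action $1$. Its *outcome* is $o(\omega)=f(\omega,\dots,\omega)$. An outcome is *obedient* if it gives the receiver at least the expected utility of each constant action. This is exactly the condition for her to follow the recommendations [3, Lemma 1].

As in [3], we consider equilibria in which senders report truthfully and the receiver follows the recommendation. This loses no generality. In the simulation of [3, Proposition 1], each deviation of a coalition corresponds to a deviation of the same coalition in the original mechanism.

A *guessing game* has a function $c:\Omega\to\{0,1\}$ that takes each value with probability $1/2$. The receiver gets $1$ for playing $c(\omega)$ and $0$ otherwise. She gets $1/2$ without information, and $1$ under the outcome $c$. We call the action $1-c(\omega)$ an *error*.

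### 2.2 Resilient equilibria

For $K\subseteq S$, let $R_K(\omega)$ be the set of report profiles in which all senders outside $K$ report $\omega$. Let $f_K^-(\omega)$ and $f_K^+(\omega)$ be the minimum and maximum of $f$ on $R_K(\omega)$. A *shift* of $K$ is a function $g:\Omega\to\mathbb R$ with
$$f_K^-(\omega)\le o(\omega)+g(\omega)\le f_K^+(\omega)\qquad\text{for all }\omega .$$

The shifts are exactly the changes that $K$ can make to the outcome. Indeed, its members choose their reports separately in each state, and by continuity independent randomization reaches every value in the interval. Sender $i$ gains $\langle v_i,g\rangle$ from the shift $g$.

**Definition 1.** Let $K$ range over nonempty coalitions of at most $k$ senders, and $g$ over the shifts of $K$. A mediator is

- *interim $k$-resilient* if there are no $K,g,\omega$ with $v_i(\omega)g(\omega)>0$ for all $i\in K$;
- *ex ante $k$-resilient* if there are no $K,g$ with $\langle v_i,g\rangle>0$ for all $i\in K$;
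- *sum $k$-resilient* if there are no $K,g$ with $\sum_{i\in K}\langle v_i,g\rangle>0$;
- *strongly $k$-resilient* if there are no $K,g$ with $\langle v_i,g\rangle>0$ for some $i\in K$.

Replacing $>0$ by $>\varepsilon$ in the second item defines *ex ante $(k,\varepsilon)$-resilience*. An outcome is *$k$-implementable*, in any of the four senses, if it is obedient and is the outcome of a $k$-resilient mediator.

Each notion in the list implies the one before it. The definition of $k$-resilience in [3] is phrased in terms of expected utilities of strategy profiles, and can be read as the ex ante notion. Its analysis, in particular Lemma 2 there, treats one state at a time. We therefore read the results of [3] as results about the interim and strong notions. The following example shows that the reading matters.

**Example 1.** There are three senders and three equally likely states $\omega^1,\omega^2,\omega^3$. The vectors $(v_1,v_2,v_3)$ in these states are
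$$(1,1,-1),\qquad(1,-\tfrac12,-1),\qquad(-\tfrac12,1,-1).$$
The receiver wants action $1$ only in $\omega^1$. Recommending $1$ exactly when senders 1 and 2 both report $\omega^1$ achieves this and is interim $3$-resilient.

However, any mediator with this outcome must have $f(\omega^1,\omega^1,\cdot)=1$, or sender 3 would lie in $\omega^1$. Senders 1 and 2 then gain $1/6$ each by always reporting $\omega^1$. So the outcome is not ex ante $2$-implementable.

## 3 Main Results

Our first result shows that, unless P = PSPACE, Theorem 1 and Corollary 1 of [3] have no efficient ex ante counterpart, even with a large loss for the receiver.

**Theorem 1.** *Given a guessing game with an odd number $n$ of senders, it is PSPACE-hard to distinguish between the following cases.*

*(a) The outcome $c$ is ex ante $n$-implementable.*

*(b) Every ex ante $\left(\frac{n+1}2,n^{-5}\right)$-resilient mediator gives the receiver utility at most $\frac12+n^{-1/3}$.*

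*This holds even if $c$ is interim $n$-implementable, no sender is ever indifferent, and all numbers have $O(\log n)$ bits.*

Theorem 2 of [3] computes the mediator's recommendation on a given report profile in polynomial time. This also fails ex ante, even under the promise that a perfect mediator exists.

**Theorem 2.** *Suppose that a polynomial-time algorithm $\pi$ has the following property. For every guessing game $\Gamma$ with $n>8$ in case (a) of Theorem 1, the function $\vec m\mapsto\pi(\Gamma,\vec m)$ is an ex ante $\left(\frac{n+1}2,n^{-5}\right)$-resilient mediator that gives the receiver more than $\frac12+n^{-1/3}$. Then P = PSPACE.*

The next theorem gives matching upper bounds and locates the threshold in $k$.

**Theorem 3.** *Given $\Gamma$, $k\le n$ and a rational outcome $o$, deciding whether $o$ is ex ante $k$-implementable is*

- *in P on instances with $k<n/2$;*
- *coNP-complete on instances with $k=n/2$;*
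- *PSPACE-complete on instances with $k>n/2$.*

*For every $k$, polynomial space suffices to find the best ex ante $k$-implementable outcome for any given player, and to evaluate a resilient mediator for any given implementable outcome.*

The slack $n^{-5}$ in Theorems 1 and 2 cannot be replaced by a constant unless P = PSPACE, because of the following result.

**Theorem 4.** *There is an algorithm that, given $\Gamma$, $o$ and a rational $\varepsilon\in(0,1]$, either correctly reports that $o$ is not ex ante $n$-implementable, or outputs a description of an ex ante $(n,\varepsilon)$-resilient mediator with outcome $o$. The algorithm and each evaluation of the mediator take time $n^{O(1/\varepsilon^2)}L^{O(1)}$, where $L$ is the input length.*

Our last result answers the question in [3] about sums of utilities.

**Theorem 5.** *For every $\Gamma$ and $k$, the sum $k$-implementable outcomes are the obedient solutions of a system of at most $|\Omega|^2$ inequalities of the form $o(\omega')\le o(\omega)$. The system can be computed in time polynomial in the input length and in the value of a common denominator of the $v_i(\omega)$. Given such an outcome, a sum $k$-resilient mediator for it can be evaluated in polynomial time. With numbers in binary, deciding sum $k$-implementability is coNP-complete, even with two states and for any choice of $k$ between $n/2$ and $n$.*

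## 4 Proof of Theorem 1

We first describe resilient mediators by the power they grant to each coalition. We then encode a hypergraph in the trades available to the senders.

### 4.1 Labeling the coalitions

**Lemma 1.** *If $K\cup K'=S$, then $f_K^-(\omega)\le f_{K'}^+(\omega')$ for all $\omega,\omega'$.*

*Proof.* The profile in which $K$ reports $\omega'$ and everyone else reports $\omega$ lies in $R_K(\omega)\cap R_{K'}(\omega')$. ∎

Fix an outcome $o$. Let $\Lambda=o(\Omega)$, with least element $\bot$ and greatest element $\top$. A *label* is a pair $(a,b)\in\Lambda^2$, where $a>b$ is allowed. Intuitively, it permits a coalition to push the probability of action $1$ down to $a$ or up to $b$. Define
$$Q(a,b)=\{g:\ \min(o(\omega),a)\le o(\omega)+g(\omega)\le\max(o(\omega),b)\text{ for all }\omega\}.$$

A label is *harmless* for a nonempty coalition $K$ if no $g\in Q(a,b)$ has $\langle v_i,g\rangle>0$ for all $i\in K$. This can be tested by linear programming. For $K=\emptyset$, we declare only $(\top,\bot)$ harmless. Raising $a$ or lowering $b$ preserves harmlessness. Since $Q(\top,\bot)=\{0\}$, the label $(\top,\bot)$ is harmless for every coalition.

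A *valid labeling* of a family $\mathcal K$ of coalitions gives each $K\in\mathcal K$ a harmless label $(a_K,b_K)$ such that
$$a_{K'}\le b_K\qquad\text{whenever }K,K'\in\mathcal K\text{ and }K\cup K'=S.\tag{1}$$

**Lemma 2.** *Let $\mathcal K$ be a family of coalitions of size at most $k$, with $\emptyset\in\mathcal K$.*

*(i) If $o$ is the outcome of an ex ante $k$-resilient mediator, then $\mathcal K$ has a valid labeling.*

*(ii) Given a valid labeling, let*
$$f(\vec m)=\min\{\max(o(\omega),b_K):\ \omega\in\Omega,\ K\in\mathcal K,\ \vec m\in R_K(\omega)\},\tag{2}$$
*where $\min\emptyset=1$. Then $f$ has outcome $o$, and every shift of every $K\in\mathcal K$ lies in $Q(a_K,b_K)$.*

*In particular, $o$ is the outcome of an ex ante $k$-resilient mediator if and only if the family of all coalitions of size at most $k$ has a valid labeling.*

*Proof.* (i) Given the mediator $f$, put
$$a_K=\max\big(\{o(\omega):f_K^-(\omega)=o(\omega)\}\cup\{\bot\}\big),\qquad b_K=\min\big(\{o(\omega):f_K^+(\omega)=o(\omega)\}\cup\{\top\}\big).$$
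The empty coalition gets $(\top,\bot)$. Any other $K$ can strictly lower the outcome wherever $o(\omega)>a_K$, and strictly raise it wherever $o(\omega)<b_K$. So a small positive multiple of any $g\in Q(a_K,b_K)$ is a shift of $K$, and the label is harmless.

Suppose that $K\cup K'=S$ and $b_K<a_{K'}$. Then $b_K<\top$ and $a_{K'}>\bot$, so there are states with $f_K^+(\omega)=b_K$ and $f_{K'}^-(\omega')=a_{K'}$. This contradicts Lemma 1.

(ii) Let $K'\in\mathcal K$ and $\vec m\in R_{K'}(\omega')$. Clearly $f(\vec m)\le\max(o(\omega'),b_{K'})$. Consider the term of (2) indexed by $(\omega,K)$. If $\omega=\omega'$, it is at least $o(\omega')$. Otherwise no sender lies outside both $K$ and $K'$, so by (1) the term is at least $a_{K'}$. Thus $f(\vec m)\ge\min(o(\omega'),a_{K'})$. Taking $K'=\emptyset$ shows that $f$ has outcome $o$. ∎

### 4.2 Encoding a hypergraph by trades

A set of vertices of a hypergraph is *independent* if it contains no edge. It is *splitting* if both it and its complement are independent. We write $X\sim X'$ if there is a sequence of splitting sets from $X$ to $X'$ in which consecutive sets differ in one vertex. We use the following result, stated in [5, Theorem 2.2] in terms of monotone not-all-equal 3-SAT.

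**Fact.** *Given a 3-uniform hypergraph and splitting sets $X,X'$, deciding whether $X\sim X'$ is PSPACE-complete.*

Let $H=(V,E)$ be 3-uniform with $E\neq\emptyset$. For each $e\in E$, add two new vertices $e^0,e^1$, called *guards*, and let $W$ be the enlarged vertex set. Let $\hat H$ be the hypergraph on $W$ with edges
$$\{e^0,e^1\},\qquad e\cup\{e^0\},\qquad e\cup\{e^1\}\qquad(e\in E).$$
A set is splitting in $\hat H$ exactly when it contains one guard of each pair and its restriction to $V$ is splitting in $H$. In particular, a single step never changes a guard. For $X\subseteq V$, put $\hat X=X\cup\{e^0:e\in E\}$. For splitting sets $X,X'$ of $H$, we get
$$\hat X\sim\hat X'\iff X\sim X',\qquad\text{and}\qquad \hat X\not\sim W\setminus\hat X'.\tag{3}$$
We also have, for sets $I,I'$ that are independent in $\hat H$,
$$I\cup I'=W\ \Longrightarrow\ I\text{ is splitting and }I\sim W\setminus I'.\tag{4}$$
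Indeed, every set between $W\setminus I'$ and $I$ is splitting.

Now suppose that each of $n$ senders either has a *role* in $W$ or is a *dummy*. Several senders may share a role. A sender whose role is a guard is a *guard sender*. All others, including the dummies, are *ordinary*. A coalition is *loyal* if the set of roles of its members contains an edge of $\hat H$.

Put $B=4n^2$ and $M=5B$. We describe the senders' utilities by numbers $z_i(\omega)$: sender $i$ gets $z_i(\omega)/M$ from an error and $0$ from the action $c(\omega)$. The *trade states* are as follows.

- For each guard sender $i$ with role $e^\sigma$ and each $x\in e$, there is a state $\gamma_{i,x}$. In it, $z_i=B$, senders with role $e^{1-\sigma}$ or $x$ have $z=-B$, and all other senders have $z=-1$.
- For each ordinary sender $i$, there is a state $\gamma_i$. In it, $z_i=B$, guard senders have $z=-B$, and all other senders have $z=-1$.

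In both cases we call $i$ the *beneficiary* of the state.

**Lemma 3.** *If $K$ is nonempty and not loyal, there are weights $\theta(\gamma)\in[0,1]$ on the trade states such that $\sum_\gamma\theta(\gamma)z_i(\gamma)\ge1$ for all $i\in K$.*

*Proof.* Let $i\in K$ have role $e^\sigma$. Since $K$ is not loyal, it lacks the role $e^{1-\sigma}$ and some role $x\in e$. Give weight $1$ to one such state $\gamma_{i,x}$, and note that all other members of $K$ have $z=-1$ in it. Give weight $1/(2n)$ to $\gamma_i$ for each ordinary $i\in K$, and weight $0$ to the remaining states.

For a guard sender in $K$, the sum is at least $B-n-B/2=2n^2-n$. For an ordinary sender in $K$, it is at least $(B-n)/(2n)-n=n-\frac12$. ∎

Given $\emptyset\ne Z\subseteq K$, the *weights with core $Z$* are $\lambda_i=B$ for $i\in Z$ and $\lambda_i=1$ for $i\in K\setminus Z$.

**Lemma 4.** *The weights with core $Z$ satisfy $\sum_{i\in K}\lambda_iz_i(\gamma)\le0$*

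*(i) in every trade state, if $Z$ consists of one sender for each role in an edge of $\hat H$;*

*(ii) in every state $\gamma_{i,x}$, if $Z$ is a single ordinary sender;*

*(iii) in every state $\gamma_i$, if $Z$ is a single guard sender.*

*Proof.* Only the beneficiary can contribute a positive term. If he is in $K\setminus Z$, this term is $B$, while any member of $Z$ contributes at most $-B$. He can be in $Z$ only in case (i), where his term is $B^2$. In that case another member of $Z$ contributes $-B^2$. For $\gamma_{i,x}$, it is the member whose role is the other guard or $x$. For $\gamma_i$, it is the guard sender in $Z$. ∎

### 4.3 The game

Let $X_\alpha,X_\beta$ be splitting sets of $H$. Put $q=17|W|$ and $N=q^2|W|$. For each $(w,j,l)\in W\times[q]\times[q]$ there is a sender with role $w$. There are also $N+1$ dummies, so $n=2N+1$. Define
$$\text{row }j=\hat X_\alpha\times\{j\}\times[q],\qquad\text{column }l=\hat X_\beta\times[q]\times\{l\}.$$
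The rows are pairwise disjoint, and so are the columns. Each has between $2$ and $N$ members. Row $j$ and column $l$ share the guard senders $(e^0,j,l)$. A coalition *misses* a row or column if it is disjoint from it.

The game is a guessing game with four types of states. Within each type, all states are equally likely.

| States | $c$ | Values of $z$ | Total probability |
|---|---|---|---|
| $\alpha_j$, $j\in[q]$ | 1 | $-M$ on row $j$, and $1$ elsewhere | $\frac12-\frac1{2q}$ |
| $\beta_l$, $l\in[q]$ | 0 | $-M$ on column $l$, and $1$ elsewhere | $\frac12-\frac1{2q}$ |
| $\gamma_{i,x}$ | 1 | as in Section 4.2 | $\frac1{2q}$ |
| $\gamma_i$ | 0 | as in Section 4.2 | $\frac1{2q}$ |

The game can be built in polynomial time, and its numbers have $O(\log n)$ bits. We have $1/M\le|v_i(\omega)|\le1$ everywhere. Each type of trade state has at most $3n$ members, so every state has probability at least $\mu=1/(6qn)$.

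The outcome $c$ is always interim $n$-implementable. To see this, let $T(\omega)=\{i:z_i(\omega)>0\}$. If $c(\omega)=1$, this is a singleton or the complement of a row. If $c(\omega')=0$, then $T(\omega')$ is a singleton or the complement of a column. Hence $T(\omega)\cup T(\omega')\ne S$, so $R_{T(\omega)}(\omega)$ and $R_{T(\omega')}(\omega')$ are disjoint. We can therefore set $f=c(\omega)$ on $R_{T(\omega)}(\omega)$ for every $\omega$. The senders who want an error in a given state then cannot cause one.

### 4.4 A mediator when the splitting sets are not connected

**Proposition 1.** *If $X_\alpha\not\sim X_\beta$, then $c$ is ex ante $n$-implementable.*

*Proof.* The outcome $c$ is obedient, so it suffices to find a valid labeling of all coalitions. There are four labels:

- $(0,1)$ permits errors in all states;
- $(0,0)$ permits errors where $c=1$;
- $(1,1)$ permits errors where $c=0$;
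- $(1,0)$ permits no errors.

For $g\in Q(0,1)$, sender $i$ gains $\frac1M\sum_\omega p(\omega)|g(\omega)|z_i(\omega)$. So a label is harmless for $K\neq\emptyset$ if some positive weights satisfy $\sum_{i\in K}\lambda_iz_i(\omega)\le0$ in every state where it permits errors.

Suppose that $K$ meets row $j$. Weights with a core of size at most $4$ then satisfy
$$\sum_{i\in K}\lambda_iz_i(\alpha_j)\le-M+4B+n\le0.\tag{5}$$
The same holds for $\beta_l$ if $K$ meets column $l$.

Call a coalition *solid* if it is loyal and meets every row and every column. By Lemma 4(i) and (5), the label $(0,1)$ is harmless for solid coalitions. Any coalition containing all guard senders is solid. Let $G$ be the graph on the coalitions that are not solid, in which $K$ and $K'$ are adjacent if $K\cup K'=S$. The empty coalition is isolated in $G$.

*Claim 1. A non-isolated vertex $K$ of $G$ contains a guard sender and an ordinary sender.*

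Let $K'$ be a neighbor of $K$. If $K$ had no guard sender, then $K'$ would contain them all and be solid. Suppose that $K$ has no ordinary sender. Then $K'$ contains them all, so it meets every row and column, because $X_\alpha$ and $X_\beta$ are nonempty. Since $K$ is not solid, some guard sender lies outside $K$, and hence in $K'$. So $K'$ is loyal and therefore solid, again a contradiction.

*Claim 2. No walk of positive length in $G$ leads from a coalition that misses a row to one that misses a column.*

Take a shortest such walk $K_0,\dots,K_s$. Since every row meets every column, $s\ge2$. By minimality, $K_1,\dots,K_{s-1}$ meet all rows and columns. They are not solid, so their role sets $I_1,\dots,I_{s-1}$ are independent.

The coalition $K_1$ contains a row, so $I_1\supseteq\hat X_\alpha$. Similarly, $I_{s-1}\supseteq\hat X_\beta$. Put $I_0=W\setminus\hat X_\alpha$ and $I_s=W\setminus\hat X_\beta$. All the sets $I_t$ are independent, and $I_t\cup I_{t+1}=W$ for $0\le t<s$. By (4), $I_t\sim W\setminus I_{t+1}$. Complementing both sides preserves $\sim$, so $\hat X_\alpha\sim\hat X_\beta$ or $\hat X_\alpha\sim W\setminus\hat X_\beta$. Both are excluded by (3) and our hypothesis.

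We now define the labeling. Solid coalitions get $(0,1)$, and isolated vertices of $G$ get $(1,0)$. Consider any other component of $G$.

- If none of its coalitions misses a row, they all get $(0,0)$. This is harmless by Claim 1, Lemma 4(ii) and (5).
- Otherwise, by Claim 2, none of them misses a column, and they all get $(1,1)$. This is harmless by Claim 1, Lemma 4(iii) and (5).

Finally, let $K\cup K'=S$. If $K$ is solid then $b_K=1$, and if $K'$ is solid then $a_{K'}=0$. Otherwise they are adjacent in $G$, and $a_{K'}=b_K$. So (1) holds, and Lemma 2 gives the mediator. ∎

### 4.5 Every useful mediator separates the splitting sets

Let $k=N+1=(n+1)/2$, and order the dummies. For $Y\subseteq W\times[q]^2$, define two coalitions:

- $P(Y)$ consists of $Y$ and the first $N+1-|Y|$ dummies;
- $P'(Y)$ consists of $(W\times[q]^2)\setminus Y$ and the last $|Y|+1$ dummies.

Both have size $k$. For every non-dummy $i\notin Y$,
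$$P(Y)\cup P'(Y)=S=P(Y\cup\{i\})\cup P'(Y).\tag{6}$$
For a splitting set $X$ of $H$, put $K_X=P(\hat X\times[q]^2)$ and $K_X'=P'(\hat X\times[q]^2)$. Given a mediator $f$, define
$$\mathrm{val}(X)=\max_{\omega}\min_{\omega'}\ f(\text{senders in }K_X\text{ report }\omega',\text{ all others report }\omega).$$
Let $y_1$ be the second largest of the $q$ numbers $o(\alpha_j)$, let $y_0$ be the second smallest of the $q$ numbers $o(\beta_l)$, and put $\tau=(y_0+y_1)/2$.

**Proposition 2.** *Let $f$ be ex ante $(k,n^{-5})$-resilient and give the receiver more than $\frac12+n^{-1/3}$. Then $\mathrm{val}(X)>\tau$ whenever $X\sim X_\alpha$, and $\mathrm{val}(X)<\tau$ whenever $X\sim X_\beta$.*

*Proof.* Put $\delta=1/(6q)$. Since $n>27q$, we have $\mu\delta/M=1/(720q^2n^3)>n^{-5}$. This has two consequences for a nonempty coalition $K$ of size at most $k$.

**(A)** If all members of $K$ prefer the same action in $\omega$, then $K$ cannot move the outcome in $\omega$ by $\delta$ toward that action. Otherwise each member would gain at least $\mu\delta/M$.

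**(B)** If $K$ is not loyal, there is a trade state in which $K$ cannot increase the probability of error by $\delta$. Otherwise it could increase this probability by $\mu\delta\,\theta(\gamma)/p(\gamma)\le\delta$ in each trade state $\gamma$, with $\theta$ from Lemma 3. Each member would again gain at least $\mu\delta/M$.

*Step 1: $y_1-y_0\ge6\delta$.* The average of the $o(\alpha_j)$ is at most $y_1+1/q$, and the average of the $o(\beta_l)$ is at least $y_0-1/q$. If $y_1-y_0<1/q$, the receiver's utility is therefore at most
$$\Big(1-\frac1q\Big)\Big(\frac12+\frac3{2q}\Big)+\frac1q\le\frac12+\frac2q\le\frac12+n^{-1/3},$$
where the last step uses $q^3=17N\ge8n$. This contradicts our assumption. Hence $y_1\ge\tau+3\delta$ and $y_0\le\tau-3\delta$.

*Step 2: $o(\gamma_{i,x})>\tau+\delta$ and $o(\gamma_i)<\tau-\delta$ for all trade states.* Consider $\gamma=\gamma_{i,x}$. At least two indices $j$ have $o(\alpha_j)\ge y_1$, so we can choose one whose row does not contain $i$. Take a coalition $K$ of size $N$ that contains row $j$ but not $i$. All members of $K$ prefer action $1$ in $\gamma$. All members of $S\setminus K$, which has size $k$, prefer action $0$ in $\alpha_j$. By (A) and Lemma 1,
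$$y_1-\delta<f^-_{S\setminus K}(\alpha_j)\le f_K^+(\gamma)<o(\gamma)+\delta .$$
Thus $o(\gamma)>y_1-2\delta\ge\tau+\delta$. The same argument, with columns and with the actions exchanged, gives $o(\gamma_i)<y_0+2\delta\le\tau-\delta$.

*Step 3: propagation.* Call $K$ *high* if $f_K^-(\omega)>\tau$ for some $\omega$, and *low* if $f_K^+(\omega)<\tau$ for some $\omega$. Let $G'$ be the graph on the non-loyal coalitions of size $k$, where two coalitions are adjacent if their union is $S$.

Suppose that $K$ is high and $K'$ is a neighbor of $K$. By Lemma 1 and Step 2, $f_{K'}^+(\gamma_i)>\tau>o(\gamma_i)+\delta$ in every state $\gamma_i$. So the state given by (B) for $K'$ is some $\gamma_{i,x}$, and there
$$f_{K'}^-(\gamma_{i,x})>o(\gamma_{i,x})-\delta>\tau.$$
Hence $K'$ is high. Symmetrically, every neighbor of a low coalition is low.

*Step 4: following a sequence of splitting sets.* Let $X$ and $X\cup\{x\}$ be splitting, with $x\notin X$. Start from $Y=\hat X\times[q]^2$ and add the senders with role $x$ one at a time. Throughout, the roles in $P(Y)$ lie in $\hat X\cup\{x\}$, and those in $P'(Y)$ lie in $W\setminus\hat X$. Both sets are independent, so these coalitions are vertices of $G'$. By (6), they lie in one component. Consequently, if $X\sim X'$, then $K_X,K_X',K_{X'},K'_{X'}$ lie in one component of $G'$.

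The coalition $K'_{X_\alpha}$ misses every row, so all its members prefer action $0$ in every $\alpha_j$. Applying (A) in a state with $o(\alpha_j)\ge y_1$ shows that it is high. Likewise, $K'_{X_\beta}$ is low.

The profile in the definition of $\mathrm{val}(X)$ lies in $R_{K_X}(\omega)\cap R_{K'_X}(\omega')$. If $X\sim X_\alpha$, then $K_X$ is high. So for some $\omega$, the value of $f$ at this profile exceeds $\tau$ for all $\omega'$, and $\mathrm{val}(X)>\tau$. If $X\sim X_\beta$, then $K_X'$ is low. So for some $\omega'$, the value is below $\tau$ for all $\omega$, and $\mathrm{val}(X)<\tau$. ∎

We can now prove Theorem 1. If $X_\alpha\not\sim X_\beta$, Proposition 1 gives case (a). If $X_\alpha\sim X_\beta$, the two conclusions of Proposition 2 contradict each other at $X=X_\alpha$, which gives case (b). The theorem follows from the Fact, since PSPACE is closed under complement. ∎

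## 5 Proof of Theorem 2

Let $\mathcal L$ be a language in PSPACE and let $w$ be an input. Applying the Fact to $\mathcal L$ and to its complement, we compute instances $(H_1,X_1,X_1')$ and $(H_2,X_2,X_2')$ such that
$$X_1\sim X_1'\iff w\in\mathcal L,\qquad X_2\sim X_2'\iff w\notin\mathcal L .$$
Let $H$ be the disjoint union of $H_1$ and $H_2$, and put
$$X=X_1\cup X_2,\qquad X_\alpha=X_1'\cup X_2,\qquad X_\beta=X_1\cup X_2' .$$
Two splitting sets of $H$ are connected exactly when they are connected in both parts. Hence $X_\alpha\not\sim X_\beta$. Moreover, $X\sim X_\alpha$ if $w\in\mathcal L$, and $X\sim X_\beta$ otherwise.

Build the game $\Gamma$ of Section 4.3. By Proposition 1 it is in case (a), so Proposition 2 applies to $f=\pi(\Gamma,\cdot)$. Therefore $w\in\mathcal L$ if and only if $\mathrm{val}(X)>\tau$. Both numbers can be computed with $O(|\Omega|^2)$ calls to $\pi$, so $\mathcal L$ is in P. ∎

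## 6 Proof of Theorem 3

Obedience can be checked in polynomial time. By Lemma 2, it remains to decide whether the coalitions of size at most $k$ have a valid labeling.

### 6.1 The polynomial-space algorithms

**Lemma 5.** *The valid labelings of a family $\mathcal K$ correspond to the solutions of a system of implications between $2|\mathcal K||\Lambda|$ Boolean variables and the constants true and false. Whether a given implication belongs to the system can be tested in polynomial time.*

*Proof.* Use variables $[a_K\ge t]$ and $[b_K\ge t]$ for $K\in\mathcal K$ and $t\in\Lambda$. Require that they be true for $t=\bot$, and that each imply its counterparts with smaller $t$. The solutions so far are exactly the assignments of labels. Condition (1) becomes
$$[a_{K'}\ge t]\Rightarrow[b_K\ge t]\qquad(t\in\Lambda,\ K\cup K'=S).$$
For each label $(a,b)$ that is not harmless for $K$, add
$$[b_K\ge b]\Rightarrow[a_K\ge a^+],$$
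where $a^+$ is the successor of $a$ in $\Lambda$. If $a=\top$, the right side is false.

If $(a_K,b_K)$ is not harmless, it violates its own implication. Conversely, if it violates the implication for $(a,b)$, then $a_K\le a$ and $b_K\ge b$, so it is not harmless. ∎

Such a system is satisfiable exactly when no chain of implications leads from true to false. In that case, setting exactly the variables reachable from true gives a solution. The variables have names of polynomial length, so reachability can be decided in polynomial space by Savitch's theorem [18]. This decides implementability. It also computes the label of any given coalition in that solution, and hence evaluates (2), in polynomial space.

For optimization, suppose that $o$ has a valid labeling, and let $\varphi:\Lambda\to[0,1]$ be nondecreasing. We claim that the labels $(\varphi(a_K),\varphi(b_K))$ are valid for $\varphi\circ o$. Condition (1) and the condition on $\emptyset$ are preserved. Also, $\varphi(o(\omega))<\varphi(b_K)$ implies $o(\omega)<b_K$, and $\varphi(o(\omega))>\varphi(a_K)$ implies $o(\omega)>a_K$. So every $g$ permitted by the new label has a positive multiple permitted by the old one, which proves the claim.

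We can therefore enumerate the ordered partitions of $\Omega$. For each, we test for a valid labeling of one outcome that is constant on blocks and strictly increasing across them. If the test succeeds, we maximize the player's utility over all obedient outcomes that are constant on blocks and nondecreasing across them. This is a linear program. By the claim, the feasible sets of these programs together form exactly the set of implementable outcomes.

### 6.2 The three ranges of $k$

If $k<n/2$, condition (1) is vacuous and every coalition can get $(\top,\bot)$. So every obedient outcome is implementable, as observed in [3].

If $k>n/2$, hardness follows from Theorem 1. In the games constructed there, case (a) makes $c$ implementable for every such $k$, and case (b) for none.

If $k=n/2$, condition (1) relates only complementary coalitions of size $k$. A valid labeling fails to exist exactly when one such pair has no compatible harmless labels. This can be checked for a given pair in polynomial time, so the problem is in coNP.

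For hardness, recall that it is NP-complete to decide whether a 3-uniform hypergraph $H$ has a splitting set [14]. Take one sender for each role in $W$, add $|W|$ dummies, and put $k=|W|$. The guessing game has two copies of every trade state, one with $c=0$ and one with $c=1$, and a uniform prior. The outcome is $c$.

By Lemma 4(i), the label $(0,1)$ is harmless for loyal coalitions. Every label other than $(1,0)$ permits errors in a full copy of the trade states. By Lemma 3, the label $(1,0)$ is therefore the only harmless label for a coalition that is not loyal. So a valid labeling exists if and only if no two complementary coalitions of size $k$ are both non-loyal.

By (4), such a pair yields a splitting set of $\hat H$. Conversely, a splitting set and its complement can be padded with dummies to form such a pair. Thus $c$ is implementable exactly when $H$ has no splitting set. ∎

## 7 Proof of Theorem 4

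We construct a small family $\mathcal K$ of coalitions and show that labeling this family is enough.

For each label $(a,b)$ and each sequence $i_1,\dots,i_s$ of senders with $0\le s\le1/\varepsilon^2$, define functions $g_0,\dots,g_s$ as follows. Start with $g_0=0$, and obtain $g_t$ by clipping each coordinate of $g_{t-1}+\varepsilon v_{i_t}$ to the box $Q(a,b)$. Put the coalition $\{i:\langle v_i,g_s\rangle>0\}$ in $\mathcal K$. Also include $\emptyset$ and $S$. Then $|\mathcal K|\le n^{O(1/\varepsilon^2)}|\Omega|^2$.

**Lemma 6.** *Suppose that $K\ne\emptyset$ and that some $g^*\in Q(a,b)$ has $\langle v_i,g^*\rangle>\varepsilon$ for all $i\in K$. Then $K$ is contained in some $C\in\mathcal K$ for which $(a,b)$ is not harmless.*

*Proof.* As long as some $i\in K$ has $\langle v_i,g_{t-1}\rangle\le0$, choose it as $i_t$. Use the norm given by $\langle\cdot,\cdot\rangle$. Clipping does not increase the distance to $g^*$, and $\|v_i\|\le1$, so
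$$\|g_t-g^*\|^2\le\|g_{t-1}-g^*\|^2+2\varepsilon\langle v_{i_t},g_{t-1}-g^*\rangle+\varepsilon^2<\|g_{t-1}-g^*\|^2-\varepsilon^2 .$$
Since $\|g^*\|\le1$, the process stops after some number $s\le1/\varepsilon^2$ of steps. Take $C=\{i:\langle v_i,g_s\rangle>0\}$. ∎

The algorithm checks that $o$ is obedient and uses Lemma 5 to look for a valid labeling of $\mathcal K$. If either step fails, then $o$ is not ex ante $n$-implementable, by Lemma 2(i). Otherwise the algorithm outputs the labeling, which describes the mediator (2). This mediator has outcome $o$, and the running times are as stated.

Suppose that a shift $g^*$ of a nonempty coalition $K$ gives every member more than $\varepsilon$. Then $g^*$ is also a shift of every $C\in\mathcal K$ that contains $K$, and $S$ is one such $C$. Let $a$ be the largest $a_C$ and $b$ the smallest $b_C$ among these coalitions. By Lemma 2(ii), $g^*\in Q(a,b)$.

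By Lemma 6, the label $(a,b)$ is not harmless for one of these coalitions $C$. But $a\ge a_C$, $b\le b_C$, and $(a_C,b_C)$ is harmless for $C$. This is a contradiction. ∎

## 8 Proof of Theorem 5

For $|K|\le k$, call $(K,\omega)$ an *up pair* if $K=\emptyset$ or $\sum_{i\in K}v_i(\omega)>0$. Call it a *down pair* if $K=\emptyset$ or this sum is negative. A coalition can maximize its total utility in each state separately. Hence $f$ is sum $k$-resilient with outcome $o$ if and only if

- $f\le o(\omega)$ on $R_K(\omega)$ for every up pair $(K,\omega)$, and
- $f\ge o(\omega')$ on $R_{K'}(\omega')$ for every down pair $(K',\omega')$.

**The characterization.** Include the inequality $o(\omega')\le o(\omega)$ whenever there are an up pair $(K,\omega)$ and a down pair $(K',\omega')$ with $K\cup K'=S$. These inequalities are necessary by Lemma 1. If they hold, define
$$f(\vec m)=\min\{o(\omega):\ (K,\omega)\text{ is an up pair and }\vec m\in R_K(\omega)\},$$
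with $\min\emptyset=1$. The first condition clearly holds. For the second, let $\vec m\in R_{K'}(\omega')$ for a down pair $(K',\omega')$. Each term of the minimum has $\omega=\omega'$ or $K\cup K'=S$, and so is at least $o(\omega')$.

**The algorithms.** To evaluate $f(\vec m)$, consider each $\omega$ and the set $C$ of senders who do not report $\omega$. If $C=\emptyset$, the term $o(\omega)$ appears in the minimum. If $|C|>k$, it does not. Otherwise, add to $C$ up to $k-|C|$ further senders with the largest positive values of $v_i(\omega)$, and test whether the total is positive.

To test whether an inequality belongs to the system, assign the senders one at a time to $K$, to $K'$, or to both. Dynamic programming over the two sizes and the two sums takes the stated time.

**Hardness.** A failure of obedience, or a violated inequality together with its coalitions $K$ and $K'$, certifies that $o$ is not implementable. So the problem is in coNP.

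We reduce from Partition [7]: given positive integers $d_1,\dots,d_h$ with total $2D$, is there a subset with total $D$? Take a guessing game with states $\omega^0,\omega^1$ and $c(\omega^a)=a$. There are $n=2h+2$ senders. Up to a common scaling, their values $(v(\omega^0),v(\omega^1))$ are as follows:

- $h$ item senders have $(-2d_i,\,2d_i)$;
- two special senders have $(2D+1,\,0)$ and $(0,\,-2D-1)$;
- $h$ neutral senders have $(0,0)$.

The outcome $c$ fails to be implementable exactly when an up pair $(K,\omega^0)$ and a down pair $(K',\omega^1)$ satisfy $K\cup K'=S$. In any such pairs, the items in each coalition have total at most $D$. Since together they include all items, the items in $K$ have total exactly $D$.

Conversely, take a subset with total $D$. Let $K$ consist of its item senders, the first special sender, and enough neutral senders to reach size $h+1=n/2$. Then $K$ and $K'=S\setminus K$ form such pairs for every $k\ge n/2$. ∎

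## 9 Conclusion

The algorithms of [3] handle the weakest and the strongest of the four notions in Definition 1. We showed that both intermediate notions are hard when a majority can collude, with two actions and fully informed senders. For sums of utilities, implementability is coNP-complete, but the mediator remains easy to run. For ex ante agreements, implementability is PSPACE-complete, and running a useful mediator is PSPACE-hard as well.

Two questions remain for constant $\varepsilon$. Theorem 4 takes the outcome as input, and we do not know whether a nearly optimal outcome can be found in similar time. We also do not know whether Theorem 4 extends from $k=n$ to all $k\ge n/2$.
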